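# Multi-level Bayes monotonicity testing without the dyadic grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golubev and Pouet test monotonicity in white Gaussian noise by averaging improper Bayes factors over a dyadic grid, where the Haar coefficients are independent. The null distribution and the sensitivity of their test are governed by the entropy of the prior. In this paper, we ask what replaces this entropy when all locations and bandwidths are allowed. We define an effective entropy for an arbitrary prior, discrete or not. Centred by this quantity, the Bayes statistic has tail $1/x$ uniformly over priors, and it has the same 1-stable limit as on the grid whenever the prior spreads out. We also compute, up to $o(1)$, the smallest mean critical signal/noise ratio that any test can achieve, and show that the Bayes test attains it. At a single resolution level, removing the grid increases the limiting loss of the MAP test against the Bayes test by exactly $2\gamma-1$, where $\gamma$ is Euler's constant.

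## 1 Introduction

Suppose that we observe
$$Y(t)=f(t)+\sigma n(t),\qquad t\in[0,1],$$
with standard white Gaussian noise $n$ and known $\sigma$. The hypothesis $\mathbf H_0$ is that $f$ is nondecreasing. Let $\mathcal U\subset L^2[0,1]$ consist of the unit vectors
$$u_{h,t}=(2h)^{-1/2}\big(\mathbf 1_{[t-h,t)}-\mathbf 1_{[t,t+h)}\big),\qquad [t-h,t+h]\subseteq[0,1].$$
For $u\in\mathcal U$ put $\xi_u=\int un$ and $\hat\xi_u=\sigma^{-1}\int uY=\sigma^{-1}\langle f,u\rangle+\xi_u$. Given a prior $\mu$ on $\mathcal U$, the Bayes test rejects $\mathbf H_0$ for large values of
$$B_\mu=\int S(-\hat\xi_u)\,\mu(du),\qquad S(x)=\frac1{\Phi(x)}-1.$$
Under $\mathbf H_0$ we have $\hat\xi_u\le\xi_u$, so $f=0$ is least favourable. Below, $\mathbf P$ and $\mathbf E$ refer to $f=0$.

Golubev and Pouet [11] introduced this test for priors on the dyadic grid. There $h=2^{-j}$, and $t$ takes the $n_h=1/(2h)$ values $h,3h,\dots,1-h$. Using the independence of the $\xi_u$, they approximate $B_\mu$ by $H-\gamma+\zeta$, where $H$ is the Shannon entropy of $\mu$ and
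$$\mathbf E e^{i\lambda\zeta}=\exp\{-i\lambda\log|\lambda|-\pi|\lambda|/2\}.$$
They also show that the critical signal/noise ratio of their test is about $2H$.

The grid has a cost. The sawtooth $f(t)=2t-\lfloor2t\rfloor$ satisfies $\langle f,u\rangle\le0$ for every dyadic $u$, so its drop goes unnoticed however small $\sigma$ is. It is therefore natural to spread $\mu$ over all of $\mathcal U$. But then the Shannon entropy is infinite, and the $\xi_u$ have correlations arbitrarily close to one.

For independent observations, stable limits of Bayes statistics go back to Dobrushin [8] and Burnashev and Begmatov [3]. They also underlie Wilson's harmonic mean $p$-value [20], which here is $1/(1+B_\mu)$. Davis and Hsing [7] and Sly and Heyde [19] obtain stable limits for stationary sequences. The tails of dependent $p$-value averages are studied in [4, 13, 21]; the Gaussian result of Yang and Xue [21] allows a growing number of terms, with comparable weights and correlations bounded away from one. Closest to our setting, Chan [5] finds the tail of a likelihood ratio averaged over finitely many overlapping windows of comparable sizes. Dümbgen and Spokoiny [10] and Chan and Walther [6] determine multiscale detection boundaries, but not their constant terms.

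In this paper, we find the exact centring of $B_\mu$ without assuming stationarity, regularity of $\mu$, or a bounded range of scales. We then compare the Bayes test with all other tests. Let $\psi$ be a test of level $\alpha$, and let $\beta_\psi(s,u)$ be its type II error probability at $f=s\sigma u$. We call
$$\mathcal R_\mu(\psi)=\frac1{1-\alpha}\int\mu(du)\int_0^\infty\beta_\psi(s,u)\,d(s^2)$$
its *mean critical signal/noise ratio*. If $\beta_\psi$ dropped from $1-\alpha$ to $0$ at $s^2=R$, this quantity would equal $R$. Integrating the error over alternatives is in the spirit of Pratt [17].

Throughout, $\psi^B$ is the Bayes test of exact size $\alpha$, randomised at its critical value if necessary. We define $q_\alpha$ by $\mathbf P\{\zeta>q_\alpha\}=\alpha$ and put
$$e_\alpha=1-\gamma+\mathbf E[\zeta\mid\zeta\le q_\alpha].$$

## 2 Testing at a single resolution level

Fix a dyadic $h\le1/4$. Let $\mu_h$ be the law of $u_{h,t}$ with $t$ uniform on $[h,1-h]$, and let $\mu_h^\circ$ be its law with $t$ uniform on the grid.

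### 2.1 A Bayes test

**Theorem 1.** *As $h\to0$,*
$$B_{\mu_h}-\log(6n_h\log n_h)+1+2\gamma\ \xrightarrow{\ \mathcal D\ }\ \zeta .$$
*For fixed $\alpha\in(0,1)$, both $\mathcal R_{\mu_h}(\psi^B)$ and the infimum of $\mathcal R_{\mu_h}$ over all tests of level $\alpha$ equal*
$$2\log n_h+\log\Big(\frac9\pi\log n_h\Big)+2e_\alpha-1-2\gamma+o(1).$$

Thus the continuum of shifts acts like $6e^{-1-\gamma}n_h\log n_h$ independent coefficients.

### 2.2 A MAP test

The MAP test $\psi^M$ rejects when the maximum of $\hat\xi_u$ over the support of the prior exceeds its exact critical value. It is remarked in [11] that the MAP and Bayes tests behave almost identically. The next result measures the difference. Let $q^\varkappa_\alpha=-\log\log\frac1{1-\alpha}$.

**Theorem 2.** *For fixed $\alpha\in(0,1)$,*
$$\lim_{h\to0}\big[\mathcal R_\mu(\psi^M)-\mathcal R_\mu(\psi^B)\big]=\begin{cases}2(q^\varkappa_\alpha-e_\alpha),&\mu=\mu_h^\circ,\\ 2(q^\varkappa_\alpha-e_\alpha)+2\gamma-1,&\mu=\mu_h.\end{cases}$$
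*Moreover, $q^\varkappa_\alpha-e_\alpha$ is nonnegative and tends to zero as $\alpha\to0$.*

So on the grid the loss disappears at small significance levels, while off the grid a loss of $2\gamma-1\approx0.154$ remains. It is twice the difference between two Brownian constants, $1+\gamma$ and $3/2$. The same constants separate the Shiryaev–Roberts and CUSUM procedures in change-point detection; see Pollak and Siegmund [16].

## 3 Multi-level testing

The results of this section hold for any Borel set $\mathcal U$ of unit vectors with the following property.

**(C)** *There is $D\ge1$ such that, for all $u\in\mathcal U$ and $\varepsilon\in(0,1/2]$, the set $\{v\in\mathcal U:|\langle u,v\rangle|\ge\varepsilon\}$ can be covered by at most $\varepsilon^{-D}$ sets of diameter less than $\varepsilon$.*

The Haar family satisfies (C). Indeed,
$$|\langle u_{h,t},u_{h',t'}\rangle|\le\sqrt{\frac{h\wedge h'}{h\vee h'}},\qquad \|u_{h,t}-u_{h',t'}\|^2\le C\,\frac{|h-h'|+|t-t'|}{h\wedge h'}.\tag{1}$$
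An inner product of modulus at least $\varepsilon$ therefore forces $\varepsilon^2h\le h'\le h/\varepsilon^2$ and $|t'-t|\le2h/\varepsilon^2$. It suffices to cut this rectangle into $O(\varepsilon^{-12})$ squares of side $c\varepsilon^4h$. The same argument covers normalised indicators of intervals, as used in [6].

### 3.1 Effective entropy

Let $\mu$ be a measure on $\mathcal U$ of total mass $|\mu|\le1$. Write $N(u,d)=\{v\in\mathcal U:\|v-u\|<d\}$, and put
$$N_u=N(u,1/2),\qquad p_u=\mu(N_u),\qquad a_u=\sqrt{2\log(1/p_u)},\qquad\delta(\mu)=\sup_up_u,$$
$$Z_u(a)=\int_{N_u}\exp\Big\{a(\xi_v-\xi_u)-\frac{a^2}2\|v-u\|^2\Big\}\mu(dv),\qquad Z_u=Z_u(a_u).$$

**Definition.** The *effective entropy* of $\mu$ is $H(\mu)=-\int\mathbf E\log Z_u\,\mu(du)$.

To interpret it, take $f=a_u\sigma u$ and confine the posterior to $N_u$. Then $1/Z_u$ is the posterior density with respect to $\mu$ at the true point. So $H(\mu)$ is the information about $u$ gained at the threshold of detection. On the dyadic grid $Z_u=\mu\{u\}$, and $H(\mu)$ is the Shannon entropy.

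Let $\bar v$ be the average of $v$ weighted by the integrand of $Z_u(a)$. Gaussian integration by parts gives
$$\frac d{da}\mathbf E\log Z_u(a)=-a\,\mathbf E\|\bar v-u\|^2\in[-a/4,0].\tag{2}$$
Since $Z_u(0)=p_u$, we obtain the following bounds.

**Proposition 1.** $\int\log(1/p_u)\,\mu(du)\le H(\mu)\le\frac54\int\log(1/p_u)\,\mu(du)$.

For the priors of [11], extended to all shifts, $H(\mu)$ can be computed.

**Proposition 2.** *Let $\mu=\sum_h\bar\pi_h\mu_h$, where $\bar\pi$ is a probability distribution on dyadic $h\le1/4$. Put $\ell_h=\log(n_h/\bar\pi_h)$ and suppose that $\sum\bar\pi_h\ell_h<\infty$. As $\min_h\ell_h\to\infty$, we have $\delta(\mu)\to0$, $a_u^2=2\ell_h+O(1)$ at level $h$, and*
$$H(\mu)=\sum_h\bar\pi_h\big[\ell_h+\log(6\ell_h)\big]-1-\gamma+o(1).$$

*Proof.* We have $\|u_{h,t}-u_{h,t'}\|^2=3|t-t'|/h$ for $|t-t'|\le h$. Together with (1), this shows that $N_u$ meets the support of $\mu$ only at the level of $u$, in the set $|t'-t|<h/12$. This gives the first two claims. On this set $\xi_v-\xi_u$ is a two-sided Brownian motion $W$ at time $3(t'-t)/h$. By scaling,
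$$Z_u\overset{\mathcal D}=\frac{\bar\pi_hh}{3a_u^2(1-2h)}\int_Ie^{W(x)-|x|/2}\,dx .$$
Here $I=(-a_u^2/4,a_u^2/4)$, except for a fraction $O(h)$ of the values of $t$. For those, $I$ still contains the positive or the negative half of this interval.

By Dufresne's identity [9], $\int_0^\infty e^{W(x)-x/2}dx$ has the law of $2/\varkappa$, with $\varkappa$ standard exponential. Hence
$$\mathbf E\log\int_{\mathbb R}e^{W(x)-|x|/2}dx=\mathbf E\log\frac{2(\varkappa_1+\varkappa_2)}{\varkappa_1\varkappa_2}=\log2+1+\gamma .$$
The result follows by monotone convergence, since $\sum\bar\pi_hh\to0$. ∎

### 3.2 Approximations of $B_\mu$

**Theorem 3.** *Assume (C), and let $\mu$ range over the priors with $H(\mu)<\infty$. Then*
$$\lim_{x\to\infty}\ \sup_\mu\big|x\,\mathbf P\{B_\mu-H(\mu)>x\}-1\big|=0.\tag{3}$$
*Moreover, as $\delta(\mu)\to0$,*
$$\sup_{x\in\mathbb R}\left|\frac{\mathbf P\{B_\mu-H(\mu)+\gamma>x\}}{\mathbf P\{\zeta>x\}}-1\right|\to0.\tag{4}$$

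By (4), the critical value $H(\mu)-\gamma+q_\alpha$ gives size $\alpha(1+o(1))$ uniformly in $\alpha\in(0,1)$. This includes the very small levels that motivate the strong approximation in [11]. The dependence between coefficients enters only through the number $H(\mu)$.

**Remark.** Some condition like (C) is needed. Take the uniform prior on $j$ unit vectors with pairwise inner products $1/2$. Then $\delta(\mu)=1/j$ and $H(\mu)=\log j$, but $B_\mu$ has a finite limit by the conditional law of large numbers. Ota [15] studies this effect for the Cauchy combination test.

### 3.3 The critical signal/noise ratio

**Theorem 4.** *Assume (C), fix $\alpha\in(0,1)$, and let $\delta(\mu)\to0$ along priors with $H(\mu)<\infty$. Then both $\mathcal R_\mu(\psi^B)$ and the infimum of $\mathcal R_\mu(\psi)$ over all tests with $\mathbf E\psi\le\alpha$ equal*
$$2H(\mu)-\int\log(2\pi a_u^2)\,\mu(du)+2e_\alpha+1+o(1).$$

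On the grid this has the same form as the quantity $R_h$ of [11], which describes the two tests studied there. Theorem 4 bounds every test, on or off the grid.

## 4 Appendix

The proofs rest on an approximate version of the Stein identity for an infinitely divisible law (see [2]). We derive it by a mixture change of measure, a device used for scan statistics by Siegmund and Yakir [18].

### 4.1 Auxiliary estimates

Here and in Section 4.2, $|\mu|\le1$, $H(\mu)<\infty$, and $\delta=\delta(\mu)$ is small. Constants and remainders are uniform given $D$, and $o(\cdot)$ refers to $\delta\to0$. We replace $\mathcal U$ by the support of $\mu$, so that all $a_u$ are finite and uniformly large.

We use three standard facts [1, 14].

**(G1)** By Dudley's bound and (C), the field $\xi$ has a continuous version, and
$$\mathbf E\sup_{v\in N(u,d)}|\xi_v-\xi_u|\le Cd\sqrt{\log(2/d)},\qquad d\le1.$$
By Borell's inequality, the supremum of a centred Gaussian family with variances at most $s^2$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2s^2)}$.

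**(G2)** Let $\xi,\xi'$ be jointly Gaussian and standard, with correlation $\rho$. For nonnegative nondecreasing $F_1,F_2$,
$$\mathbf EF_1(\xi)F_2(\xi')\le\|F_1(\xi)\|_{1+\rho_+}\|F_2(\xi)\|_{1+\rho_+}.$$
This is hypercontractivity for $\rho\ge0$ and Chebyshev's association inequality for $\rho<0$.

**(G3)** For Lipschitz functionals of the noise, with $\tilde\xi$ an independent copy of it,
$$\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbf E\big\langle\nabla F_1(\xi),\nabla F_2(t\xi+\sqrt{1-t^2}\,\tilde\xi)\big\rangle\,dt.$$

Let $\varphi=\Phi'$, $r=1/(1-\Phi)$, $\Lambda=\log r$ and $m=\Lambda'=r\varphi$. Then $B_\mu+1=\int r(\xi_u)\mu(du)$. Recall that $0<m'<1$, that $m(x)>x$, and that $m(x)\le x+1/x$ for $x>0$. Put
$$L=2+\sup_u\mathbf E\sup_{v\in N_u}\xi_v,\qquad r_u(x)=r\big(x\wedge(a_u+L)\big).$$
Then
$$\mathbf Er_u(\xi_u)=\Lambda(a_u+L)+1\le a_u^2,\qquad r_u\le p_u^{-1}e^{Ca_u},\qquad0\le r_u'\le2a_ur_u.\tag{5}$$

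Call $u$ *regular* if $\mu(N(u,1))\le\exp(a_u^{0.1})\,\mu(N(u,1/a_u))$. Let $D'=2D+1$ and $c_0=1/(8D')$, and define
$$\bar\rho(u,v)=\sup_{u'\in N_u,\,v'\in N_v}|\langle u',v'\rangle|,\qquad\Gamma(u,v)=|\langle u,v\rangle|\,a_ua_v\sup\|r_u(\xi)r_v(\xi')\|_{1+c_0}.$$
The last supremum is over standard Gaussian pairs with correlation $t\langle u,v\rangle$, $0\le t\le1$.

**Lemma 1.** *Each of the following is $o(|\mu|)$:*

(a) $\mathbf P\{\xi_u>a_u+L\text{ for some }u\}$;

(b) $\int a_u^2\,\mathbf 1\{u\text{ is not regular}\}\,\mu(du)$;

(c) $\iint a_ua_v^3\,\bar\rho(u,v)\,\mu(du)\mu(dv)$;

(d) $\iint_{v\notin N_u}\Gamma(u,v)\,\mu(du)\mu(dv)$.

*Proof.* If a set $E$ is covered by $j$ sets of diameter less than $d$, then
$$\int_E\frac{\mu(dv)}{\mu(N(v,d))}\le j,\tag{6}$$
since each covering set contributes at most one.

(a) Take a maximal family $(u_i)$ with mutual distances at least $1/2$. The balls $N_{u_i}$ cover $\mathcal U$, and each point lies in at most $2^D$ of the balls $N(u_i,1)$. Put $\bar p_i=\sup_{v\in N_{u_i}}p_v$. Then $\bar p_i\le\delta\wedge\mu(N(u_i,1))$, so $\sum\bar p_i\le2^D|\mu|$. With $b_i=\sqrt{2\log(1/\bar p_i)}$, (G1) bounds the probability by
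$$\sum_ie^{-(b_i+2)^2/2}\le\sum_i\bar p_ie^{-2b_i}=o(|\mu|).$$

(b) By Fubini's theorem, (C) and (6), for integers $j\ge2$,
$$\int\frac{\mu(N(u,1))}{\mu(N(u,1/j))}\,\mu(du)\le j^D|\mu|.$$
Hence the irregular points with $j-1<a_u\le j$ have mass at most $j^D\exp\{-(j-1)^{0.1}\}|\mu|$. Multiply by $j^2$ and sum over $j\ge\inf_ua_u$.

(c) Let $0<\varepsilon\le1$. Cover $N_u$ by at most $(2/\varepsilon)^D$ sets of diameter less than $\varepsilon/2$, and choose a point $u_i$ in each. If $\bar\rho(u,v)>\varepsilon$, then $|\langle u_i,v'\rangle|\ge\varepsilon/2$ for some $i$ and some $v'\in N_v$. By (C), such $v$ lie in a union of at most $(2/\varepsilon)^{2D}$ balls of radius one. So (6) gives
$$\int_{\bar\rho(u,v)>\varepsilon}p_v^{-1}\mu(dv)\le C\varepsilon^{-2D}.$$
It follows that $\int\bar\rho^{D'}p_v^{-1}\mu(dv)\le C$. By Hölder's inequality, $\int\bar\rho\,p_v^{-8c_0}\mu(dv)\le C$. Using the symmetry of $\bar\rho$ and $2xy\le x^2+y^2$, we get
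$$\iint\bar\rho\,(p_up_v)^{-2c_0}d\mu\,d\mu\le C\delta^{4c_0}|\mu|,\qquad\iint_{\bar\rho>c_0}(p_up_v)^{-0.49}d\mu\,d\mu\le C\delta^{0.02}|\mu|.\tag{7}$$
The first bound implies (c).

(d) Write $\rho=\langle u,v\rangle$, so that $\rho\le7/8$. By (5), $a_u\|r_u(\xi)\|_q\le p_u^{-(1-1/q)}e^{Ca_u}$. By (G2), we may use this with $q=(1+c_0)(1+\rho_+)$.

If $\rho\le c_0$, then $1-1/q\le1-(1+c_0)^{-2}<2c_0$, so $\Gamma\le|\rho|(p_up_v)^{-2c_0}$. Otherwise $q\le\frac{25}{24}\cdot\frac{15}8$ and $1-1/q\le0.488$, so $\Gamma\le(p_up_v)^{-0.49}$. Now apply (7). ∎

### 4.2 An approximate Stein identity

Put $\epsilon_u=a_u^{-3}$ and
$$T=\int r_u(\xi_u)\mu(du),\qquad X=T-H(\mu),\qquad Q=\int\epsilon_ur_u(\xi_u)\mu(du).$$
By (5), Proposition 1 and Lemma 1(a),
$$\mathbf ET<\infty,\qquad\mathbf EQ=o(|\mu|),\qquad\mathbf P\Big\{T\ne\int r(\xi_u)\mu(du)\Big\}=o(|\mu|).\tag{8}$$
Define
$$\mathcal A_\epsilon F(x)=\int_0^\infty\big[F(x+y)e^{-\epsilon y}-F(x)\mathbf 1\{y\le1\}\big]\frac{dy}y.$$

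**Lemma 2.** *Uniformly over $C^1$ functions $F:\mathbb R\to\mathbb C$ with $|F|,|F'|\le1$,*
$$\mathbf E\big[XF(X)e^{-Q}\big]=\int\mathbf E\big[e^{-Q}\mathcal A_{\epsilon_u}F(X)\big]\mu(du)+o(|\mu|).\tag{9}$$
*If also $F\ge0$, then*
$$\mathbf E[XF(X)]\ge-\sup|F'|-o(1).\tag{10}$$

*Proof.* Take $\tau=1$ for (9) and $\tau=0$ for (10). Put $\Psi(y,z)=F(X+y)e^{-\tau(Q+z)}$ and $V=\Psi(0,0)$.

**I. Resampling one coefficient.** Fix $u$. Write $\rho_v=\langle u,v\rangle$ and $\eta_v=\xi_v-\rho_v\xi_u$, and put
$$y(x)=\int_{N_u}r_v(\eta_v+\rho_vx)\mu(dv),\qquad z(x)=\int_{N_u}\epsilon_vr_v(\eta_v+\rho_vx)\mu(dv),$$
$$J_u=\int_{\mathbb R}r_u(x)\varphi(x)\Psi(y(x),z(x))\,dx.$$
The functions $y$ and $z$ are nondecreasing, and $z\le y$.

Let $\xi^*$ be an independent standard Gaussian variable. The field $\xi_v^*=\eta_v+\rho_v\xi^*$ has the same law as $\xi$. If $V^*$ is $V$ computed from this field, then $\mathbf E[r_u(\xi_u)V]=\mathbf E[r_u(\xi^*)V^*]$. Also,
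$$|V^*-\Psi(y(\xi^*),z(\xi^*))|\le2\int_{N_u}r_v(\xi_v)\mu(dv)+2\int_{\mathcal U\setminus N_u}|r_v(\xi_v^*)-r_v(\xi_v)|\mu(dv).$$
Multiply by $r_u(\xi^*)$, take expectations and integrate in $u$. By independence, (5) and symmetry, the first term gives at most $2\int a_u^4p_u\,\mu(du)=o(|\mu|)$.

For the second term, put $\xi_v^\theta=\eta_v+\rho_v(\xi_u\cos\theta+\xi^*\sin\theta)$. This is standard Gaussian and has correlation $\rho_v\sin\theta$ with $\xi^*$. By (5),
$$|r_v(\xi_v^*)-r_v(\xi_v)|\le2a_v|\rho_v|(|\xi_u|+|\xi^*|)\int_0^{\pi/2}r_v(\xi_v^\theta)\,d\theta.$$
By Hölder's inequality, the pair $(u,v)$ contributes at most $C\Gamma(u,v)$. Lemma 1(d) now gives
$$\mathbf E[TV]=\int\mathbf EJ_u\,\mu(du)+o(|\mu|).\tag{11}$$

**II. The neighbourhood of a regular point.** Let $u$ be regular, and write $a=a_u$ and $d_v=\|v-u\|$. Let $\Omega_u$ be the event that
$$|\xi_u|\le a^{0.1}\quad\text{and}\quad|\xi_v-\xi_u|\le a^{0.1}(d_v\vee a^{-1})\ \text{ for all }v\in N_u.$$
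Applying (G1) at $O(\log a)$ dyadic radii gives $\mathbf P(\Omega_u^c)\le a^{-10}$.

Put $\Delta_v(s)=\xi_v-\xi_u-sd_v^2/2$. Then
$$\eta_v+\rho_vx=x+\Delta_v(x-\xi_u),\qquad Z_u=\int_{N_u}e^{a\Delta_v(a)}\mu(dv).$$
Let $N^\circ=N(u,a^{-0.8})$. On $\Omega_u$, for $|s-a|\le3a^{0.1}$,
$$\begin{aligned}\Delta_v(s)&\le Ca^{-0.8}\ \text{ on }N_u,&\Delta_v(s)&\ge-Ca^{-0.9}\ \text{ on }N(u,1/a),\\ |\Delta_v(s)|&\le Ca^{-0.6}\ \text{ on }N^\circ,&\Delta_v(s)&\le-a^{-0.6}/4\ \text{ on }N_u\setminus N^\circ.\end{aligned}\tag{12}$$

For the rest of this step we work on $\Omega_u$ and take $|x-a|\le1$. If $v\in N^\circ$, then $N(u,1/a)\subset N_v\subset N(u,1)$, so regularity gives $|a_v^2-a^2|\le2a^{0.1}$. Hence on $N^\circ$ the truncation in $r_v(\eta_v+\rho_vx)$ is inactive, and $\epsilon_v=\epsilon_u(1+O(a^{-1.9}))$.

By (12) and regularity, $N(u,1/a)$ contributes at least $p_u\exp(-Ca^{0.1})$ to each of $y(x)/r(x)$ and $Z_u$. The set $N_u\setminus N^\circ$ contributes at most $p_u\exp(-a^{0.4}/5)$. Its share in either integral is therefore at most $\exp(-a^{0.3})$. We also obtain $\log Z_u=-a^2/2+O(a^{0.2})$.

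On $N^\circ$, Taylor's formula gives
$$\Lambda\big(a+\Delta_v(a-\xi_u)\big)=\Lambda(a)+a\Delta_v(a)+O(a^{-0.5}).$$
Thus $\log y(a)=\Lambda(a)+\log Z_u+o(1)$. The logarithmic derivative of $x\mapsto r_v(\eta_v+\rho_vx)$ lies in $[0,2a]$ on $N_u$, and equals $m(x)+O(a^{-0.6})$ on $N^\circ$. Consequently
$$\frac{y'(x)}{y(x)}=m(x)+O(a^{-0.6})\ \text{ a.e.},\qquad\log y(x)=\Lambda(x)+\log Z_u+o(1).\tag{13}$$
We also have $z(x)=\epsilon_uy(x)(1+O(a^{-1.9}))$. By (13), the endpoint values $y_\pm=y(a\pm1)$ satisfy $y_-\le e^{-a/2}$ and $y_+\ge e^{a/2}$.

**III. Evaluating $J_u$.** We remain on $\Omega_u$, with $u$ regular. By (13), the range $x<a-1$ contributes
$$V\Lambda(a-1)+o(1)=-V\log Z_u-V\int_{y_-}^1\frac{dy}y+o(1).$$
On $|x-a|\le1$, replacing $z$ by $\epsilon_uy$ costs $O(a^{-0.9})$, and replacing $r\varphi=m$ by $y'/y$ costs $O(a^{-0.6})$. This range therefore contributes
$$\int_{y_-}^{y_+}\Psi(y,\epsilon_uy)\frac{dy}y+o(1).$$

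If $\tau=1$, the range $x>a+1$ contributes at most $a^2e^{-z(a+1)}=o(1)$ in modulus. The parts $y<y_-$ and $y>y_+$ of $\mathcal A_{\epsilon_u}F$ are also $o(1)$. Hence
$$J_u=-V\log Z_u+e^{-Q}\mathcal A_{\epsilon_u}F(X)+o(1).\tag{14}$$
If $\tau=0$ and $F\ge0$, we discard the nonnegative contribution of $y>1$ and get
$$J_u\ge-V\log Z_u-\sup|F'|-o(1).\tag{15}$$

For every $u$ we have $|J_u|\le a_u^2$ and $|\mathcal A_{\epsilon_u}F|\le C\log a_u$. Also $\|\log Z_u\|_2\le a_u^2$, because $|\log Z_u|\le5a_u^2/8+a_u\sup_{N_u}|\xi_v-\xi_u|$. Take expectations in (14) or (15) and integrate in $u$. By the Cauchy–Schwarz inequality and Lemma 1(b), the events $\Omega_u^c$ and the irregular points add only $o(|\mu|)$.

**IV. Decoupling $V$ from $Z_u$.** The gradient of $\log Z_u$ is $a_u$ times an average of the vectors $v-u$, $v\in N_u$. Thus $|\langle\nabla\log Z_u,w\rangle|\le2a_u\bar\rho(u,w)$ for $w\in\mathcal U$. Also $\nabla V=\int c_ww\,\mu(dw)$, with $|c_w|\le4a_wr_w(\xi_w)$. So (G3) and (5) give
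$$|\operatorname{Cov}(V,\log Z_u)|\le8\int a_ua_w^3\,\bar\rho(u,w)\mu(dw).$$
To justify (G3), first restrict the integrals defining $T$ and $Q$ to $\{a_w\le M\}$, which makes $V$ Lipschitz, and then let $M\to\infty$.

By Lemma 1(c), $-\int\mathbf E[V\log Z_u]\mu(du)=H(\mu)\mathbf EV+o(|\mu|)$. Together with (11), (14) and (15), this proves the lemma. ∎

### 4.3 Proof of Theorem 3

**I. The weak limit.** Let $|\mu|\le1$ and $\delta\to0$, and put $\chi(\lambda)=\mathbf Ee^{i\lambda X-Q}$. Recall that
$$\int_0^\infty\big(e^{-sy}-\mathbf 1\{y\le1\}\big)\frac{dy}y=-\gamma-\log s,\qquad\operatorname{Re}s>0.$$
Applying (9) to a multiple of $e^{i\lambda x}$ gives, uniformly for bounded $\lambda$,
$$\chi'(\lambda)=-i\chi(\lambda)\int\big[\gamma+\log(\epsilon_u-i\lambda)\big]\mu(du)+o(1).$$
The real part of the coefficient of $\chi$ is at most $\pi/2$ in modulus. We solve this linear equation and use $\sup_u\epsilon_u\to0$ and $\mathbf EQ\to0$. The result is
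$$\mathbf Ee^{i\lambda X}=\exp\Big\{|\mu|\Big[i\lambda(1-\gamma-\log|\lambda|)-\frac{\pi|\lambda|}2\Big]\Big\}+o(1).\tag{16}$$
For $|\mu|=1$ this says that $X\to\zeta+1-\gamma$ in law. By (8), $B_\mu-H(\mu)+\gamma\to\zeta$ in law.

**II. The tail.** Let $x\to\infty$, and let the prior $\mu$ vary arbitrarily with $x$. We apply Lemma 2 to the measure $\mu/x$, for which $\delta\le1/x$. Its amplitudes are $\sqrt{a_u^2+2\log x}$, so (2) gives
$$0\le xH(\mu/x)-H(\mu)\le\tfrac54\log x.$$
Let $X$ and $Q$ now correspond to $\mu/x$. By (8), outside an event of probability $o(1/x)$,
$$X=\frac{B_\mu-H(\mu)}x+O\Big(\frac{\log x}x\Big).\tag{17}$$
Moreover, $\mathbf EQ=o(1/x)$, and $X\to0$ in probability by (16).

Fix $0<c_1<c_2$. Let $\omega$ be smooth and nondecreasing, equal to $0$ on $(-\infty,c_1]$ and to $1$ on $[c_2,\infty)$. Put $F(y)=\omega(y)/y$. Since $F$ is Lipschitz and square integrable, $\mathcal A_\epsilon F(z)$ is bounded over $\epsilon\ge0$ and $z\in\mathbb R$. By dominated convergence it is continuous at $(\epsilon,z)=(0,0)$. Thus (9) yields
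$$x\,\mathbf E\omega(X)\to\int_0^\infty\omega(y)y^{-2}dy\in[1/c_2,1/c_1].$$
Let $c_1,c_2$ approach $1$, first from below and then from above. With (17), this proves (3).

Finally, $\mathbf P\{\zeta>x\}\sim1/x$, so (3) controls the ratio in (4) for large $x$. On any half-line $x\le x_0$, the ratio tends to one uniformly by part I and the continuity of the law of $\zeta$. ∎

### 4.4 Proof of Theorem 4

By the Cameron–Martin formula,
$$\mathcal R_\mu(\psi)=\frac2{1-\alpha}\mathbf E[(1-\psi)G],\qquad G=\int g(\xi_u)\mu(du),$$
where
$$g(x)=\int_0^\infty se^{sx-s^2/2}ds=1+\frac{x\Phi(x)}{\varphi(x)}.$$

**I. Comparing $G$ with $B_\mu$.** Let $k=r-g$. Then $k(x)\varphi(x)=\Phi(x)(m(x)-x)$. Hence $0\le k\le r$, and $k(x)\varphi(x)\le1/x$ for $x>0$. As $a\to\infty$,
$$\int_{-\infty}^ak\varphi=\Lambda(a)-\tfrac12\big[(a^2+1)\Phi(a)+a\varphi(a)\big]=\tfrac12\log(2\pi a^2)-\tfrac12+o(1).$$

Fix a smooth function $c:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $k_u(x)=k(x)c(x-a_u)$ and
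$$K_1=\int k_u(\xi_u)\mu(du),\qquad K_2=\int k\big(\xi_u\wedge(a_u+L)\big)\mu(du),\qquad\kappa=\tfrac12\int\log(2\pi a_u^2)\mu(du)-\tfrac12.$$
Then $K_1\le K_2$, and both have mean $\kappa+o(1)$. Since $g$ is increasing,
$$T-K_2\le G\le B_\mu+1-K_1.\tag{18}$$

We claim that $\operatorname{Var}K_1\to0$. The pairs with $v\in N_u$ contribute at most
$$\int p_u\mathbf Ek_u^2(\xi_u)\mu(du)\le\int p_u\,r(a_u-1)\,a_u^2\,\mu(du)=o(1).$$
The function $g'=\Phi/\varphi+xg$ is positive and increasing, so $g'\le C(1+x_+)r$. It follows that $|k_u'|\le Ca_ur_u$. By (G3), each remaining covariance is at most $C\Gamma(u,v)$ in modulus, and Lemma 1(d) proves the claim. Therefore
$$\mathbf E|K_j-\kappa|\to0,\qquad j=1,2.\tag{19}$$

**II. The lower tail.** Take $M\ge2$. Apply (10) with $0\le F\le1$, $F=1$ on $(-\infty,-2M]$, $F=0$ on $[-M,\infty)$, and $|F'|\le2/M$. This gives
$$\mathbf E\big[|X|;\,X\le-2M\big]\le2/M+o(1).$$
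Put $\bar X=B_\mu+1-H(\mu)$, so that $\bar X\ge X$. Both variables converge in law to $\zeta+1-\gamma$, and their negative parts are asymptotically uniformly integrable. Hence the integrals of their quantile functions over $(0,1-\alpha)$ both tend to $(1-\alpha)e_\alpha$.

**III. A lower bound.** Increasing $\psi$ can only decrease $\mathcal R_\mu(\psi)$, so assume $\mathbf E\psi=\alpha$. Then $\mathbf E[(1-\psi)X]$ is at least the integral of the quantile function of $X$ over $(0,1-\alpha)$. By (18) and (19), uniformly in $\psi$,
$$\mathcal R_\mu(\psi)\ge2[H(\mu)-\kappa+e_\alpha]-o(1).$$

**IV. An upper bound.** For the Bayes test, $\mathbf E[(1-\psi^B)\bar X]$ equals the corresponding integral for $\bar X$. So (18) and (19) give $\mathcal R_\mu(\psi^B)\le2[H(\mu)-\kappa+e_\alpha]+o(1)$. ∎

### 4.5 Proofs of Theorems 1 and 2

Theorem 1 follows by substituting Proposition 2, with $\bar\pi_h=1$, into Theorems 3 and 4. We turn to Theorem 2 and write $b$ for the critical value of $\psi^M$.

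**I. On the grid.** Here $\Phi(b)^{n_h}=1-\alpha$, so
$$b^2=2\log n_h-\log(4\pi\log n_h)+2q_\alpha^\varkappa+o(1).$$
Also $\beta_{\psi^M}(s,u)=(1-\alpha)\Phi(b-s)/\Phi(b)$, which gives $\mathcal R_{\mu_h^\circ}(\psi^M)=b^2+1+o(1)$. Theorem 4, with $H=a_u^2/2=\log n_h$, now gives the first limit. It also shows that $q_\alpha^\varkappa\ge e_\alpha$.

Since $\mathbf Ee^{-s\zeta}=s^s$ and $\mathbf P\{\zeta>x\}\sim1/x$, as $q\to\infty$ we have
$$\mathbf E[\zeta;\zeta\le q]-q\big(1-\mathbf Ee^{-\zeta/q}\big)\to\int_0^\infty\big(e^{-y}-1+y\mathbf 1\{y\le1\}\big)\frac{dy}{y^2}=\gamma-1.$$
Thus $\mathbf E[\zeta;\zeta\le q]=\log q+\gamma-1+o(1)$. Hence both $e_\alpha$ and $q_\alpha^\varkappa$ equal $\log(1/\alpha)+o(1)$ as $\alpha\to0$.

**II. Off the grid.** We use the following case of Pickands' theorem [12, Chapter 12]. Let a standard stationary Gaussian process have compactly supported correlation function, equal to $1-c|x|$ near zero. If $\Theta\to\infty$ and $b\to\infty$ with $c\Theta b\varphi(b)\to\lambda$, then its maximum over $[0,\Theta]$ is at most $b$ with probability tending to $e^{-\lambda}$.

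Here $c=3/2$ and $\Theta=2n_h-2$. Therefore
$$b^2=2\log n_h+\log\Big(\frac9\pi\log n_h\Big)+2q_\alpha^\varkappa+o(1).\tag{20}$$
By Theorem 1, it remains to prove that $\mathcal R_{\mu_h}(\psi^M)=b^2-2+o(1)$.

Since $\beta_{\psi^M}(s,u)\le\Phi(b-s)$, the values of $t$ within $3h$ of the endpoints contribute $O(hb^2)$. Fix any other $u=u_{h,t}$, and let $a=a_u=b+o(1)$. Under $f=s\sigma u$, the observed field stays below $b$ on $N_u$ exactly when $s\le A$, where
$$A=\inf_{v\in N_u}\frac{b-\xi_v}{\rho_v}.$$

The field at $|t'-t|\ge3h$ is unshifted and independent of $A$. By (G1), it stays below $b$ with probability $1-\alpha+O(e^{-c'b^2})$, for some $c'>0$. At the remaining points $\rho_v\le7/8$, so for $s\le1.1b$ they cause a rejection with probability $O(e^{-c'b^2})$. For $s>1.1b$, both $\beta_{\psi^M}(s,u)$ and $\mathbf P\{A\ge s\}$ are at most $\Phi(b-s)$. It follows that
$$\frac1{1-\alpha}\int_0^\infty\beta_{\psi^M}(s,u)\,d(s^2)=\mathbf EA_+^2+o(1).$$

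The number $A$ is the unique root of $s+\xi_u+\sup_{N_u}\Delta_v(s)=b$. On $\Omega_u$, the bounds (12) show that $|A-a|\le2a^{0.1}$ and that the supremum may be restricted to $N^\circ$. Put $M=a\sup_{N_u}\Delta_v(a)$. Then, on $\Omega_u$, we have $0\le M\le Ca^{0.2}$ and
$$A=b-\xi_u-M/a+O(a^{-1.5}),\qquad A^2=(b-\xi_u)^2-2M+o(1).$$

As in the proof of Proposition 2, $M$ has the law of $\sup_{|x|<a^2/4}(W(x)-|x|/2)$. This supremum increases to the maximum of two independent standard exponential variables, so $\mathbf EM\to3/2$. The event $\Omega_u^c$ is negligible by the Cauchy–Schwarz inequality, since $|A|\le\frac87(b+\sup_{N_u}|\xi_v|)$. Hence $\mathbf EA_+^2=b^2+1-3+o(1)$, and (20) completes the proof. ∎
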